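# The Price of Private Randomness in Shielding for CPCTL Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A shield should keep a reinforcement learning agent safe while it explores, without costing it any reward. The SC² shield of Hamel-De le Court, Ohlmann and Belardinelli addresses this goal for CPCTL, a logic of nested probabilistic constraints. However, its guarantee during training refers to histories that include the shield's internal counters. In this paper, we evaluate the specification on states and actions alone, and let the learner randomize privately. We first show that the guarantee then fails on a four-state MDP. We then determine what fraction of the optimal nonnegative reward can be kept by a reward-independent shield that restores it. At fixed nesting depth $d\ge2$ and Slater margin $\eta\to0$, the worst-case fraction is $(1+o(1))\eta^d$. For nested avoidance formulas with a common inner risk level $\alpha$, it is zero in general, and we compute it exactly when unsafe states can be avoided altogether. When the initial state is safe and every safe state has a risk-free action, we give a shield that keeps a fraction $\alpha/e$ at every depth, and show that the constant $1/e$ is optimal. Finally, publishing one bit per inner operator at each step removes the loss, and in the worst case no smaller alphabet does.

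## 1 Introduction

**Safety During Training.** Safe Reinforcement Learning asks for a policy of maximal reward among those satisfying a specification, and often requires the specification to hold during learning too. Hamel-De le Court, Ohlmann, and Belardinelli (2026) study this problem for Continuing PCTL (CPCTL). Their shield, SC², adds to each state a Boolean *valuation* per state subformula and a real *counter* per path subformula. The learner chooses how the counters evolve, within limits set by the shield.

During training, these choices are sampled by a stochastic actor. Theorem 7 of that paper shows that the sampled policy satisfies the specification in the *augmented* MDP, where the counters belong to the history. The optimization problem, on the other hand, is posed in the original MDP, whose histories contain only states and actions.

Without nesting, this distinction is harmless. With nesting, it matters, because inner operators speak about probabilities conditional on the history. For instance, the authors read their inner formula as a criterion for human takeover. A supervisor who knows the policy and watches the environment would apply that criterion without seeing the sampled counters.

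**Main Contribution.** We show that the training guarantee does not extend to the original MDP (Theorem 1). We then bound what *any* shield can achieve if it is independent of the reward and must be safe there for privately randomizing learners. The table gives the fraction of the optimal nonnegative reward that the best such shield keeps in the worst case. Here $C_d$ is the avoidance formula nested to depth $d\ge2$, with inner risk level $\alpha$ and outer risk level $\beta$, and $\theta=\min(\alpha,\beta)$.

| Specification | Assumption on the MDP | Fraction kept | Theorems |
|---|---|---|---|
| worst formula of depth $d\ge2$ | Slater margin $\eta$ | $(1+o(1))\eta^d$ as $\eta\to0$ | 2, 3 |
| $C_d$ | some policy satisfies $C_d$ | $0$ | 4 |
| $C_d$ | some policy never reaches an unsafe state | $\max(\theta,\alpha^{d-1}\beta/\theta)$ | 4 |
| $C_d$, worst $d$ and $\beta$ | safe start, and a risk-free action in every safe state | $(1+o(1))\alpha/e$ as $\alpha\to0$ | 5, 6 |

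For the two formulas in the SC² experiments, the third row gives exactly $0.4$ and $0.5$. We also identify what a shield must disclose to avoid the loss. With $k$ inner probabilistic subformulas, a public signal with $2^k$ values suffices, while $m$ values may keep only a fraction $m/2^k$ (Theorem 7).

These results do not contradict the guarantee of SC² in the augmented MDP, nor the safety of its final deterministic policy. They are worst-case statements, and make no claim about its benchmarks or about running time.

### 1.1 Related Work

**Flat Constraints.** Hamel-De le Court, Belardinelli, and Goodall (2025) give a safe and optimal shield for probabilistic avoidance. Heck et al. (2026) prove that a shield that sees only proposed action distributions cannot be both safe and maximally permissive for avoidance. This is the closest impossibility result that we know. Our shields may exchange arbitrary messages with the learner, so flat constraints cause no loss, and the obstruction comes from nesting.

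**Nested Constraints.** CPCTL and its generalized Slater assumption are due to Ohlmann, Hamel-De le Court, and Belardinelli (2025). Zhang, Cheng, and Conitzer (2022) and Gan and Mandal (2026) study constraints imposed after *every* history. Such constraints survive mixing. In CPCTL, a policy may choose where an inner constraint fails, and this destroys convexity.

**Borrowed Techniques.** A safe shield will be a convex inner approximation of the safe set, as in the treatment of chance constraints by Nemirovski and Shapiro (2006). Our first example pushes a posterior just past a threshold, as in Bayesian persuasion (Kamenica and Gentzkow 2011). The amplification of small probabilities by iterated thresholds is familiar from higher-order beliefs (Kajii and Morris 1997). Random rejection of proposals is a standard tool of online rounding (Alaei 2014).

## 2 Preliminaries

In this section, we fix notation for MDPs (Sec. 2.1) and for CPCTL (Sec. 2.2).

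### 2.1 Stochastic Models

**Markov Decision Processes.** We consider finite labeled MDPs $\mathcal M$ with initial state $s_0$ and discount factor $\gamma\in(0,1)$. The reward function $R$ is given separately, and is always a *nonnegative* function of state-action pairs. A *sink* is an absorbing state. In examples, $ok$ is an unlabeled sink and $bad$ is a sink labeled $\mathtt{unsafe}$.

**Policies.** A history is a word $h=s_0a_0\cdots s_n$, and a policy $\pi$ maps histories to distributions over actions. We identify $\pi$ with its law $\mathbb P_\pi$ on paths, and write $\mathcal R(\pi)$ for its expected discounted reward. We only condition on histories of positive probability.

**Mixtures.** A convex combination of laws of policies is again the law of a policy, namely the one that plays $a$ after $h$ with the conditional probability of $a$ given $h$ (Kuhn 1953). A mixture that gives weight $t$ to $\pi$ earns at least $t\,\mathcal R(\pi)$.

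### 2.2 Probabilistic and Temporal Specifications

**CPCTL.** The formulas are

$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\mathbb P_{\ge p}(\Phi\,\mathbf{W_c}\,\Phi),$$

where $a$ is an atom, $\top$ or $\bot$. They are evaluated at histories, under a fixed policy. A path satisfies $\Phi_1\mathbf{W_c}\Phi_2$ if $\Phi_1$ holds forever, or holds up to and including a position where $\Phi_2$ holds. We write $\mathbf G\Phi$ for $\Phi\,\mathbf{W_c}\bot$. The formula $\mathbb P_{\ge p}(\psi)$ holds at $h$ if, given $h$, the path from the current position satisfies $\psi$ with probability at least $p$.

A policy is *safe* if $\Phi$ holds at $s_0$. We denote by $\Pi_\Phi$ the set of safe policies, and assume it is nonempty. The *depth* of $\Phi$ is its nesting depth of probabilistic operators.

**Margins.** Let $\Phi^{+\eta}$ be $\Phi$ with every threshold raised by $\eta\in(0,1)$. It implies $\Phi$. We say that $(\mathcal M,\Phi)$ has *margin* $\eta$ if the raised thresholds are at most $1$ and some policy satisfies $\Phi^{+\eta}$. This is a quantitative form of the generalized Slater assumption.

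**Nested Avoidance.** For $\alpha,\beta\in(0,1)$ and $d\ge2$, let $\theta=\min(\alpha,\beta)$ and

$$\Psi_0=\neg\mathtt{unsafe},\qquad \Psi_j=\mathbb P_{\ge1-\alpha}(\mathbf G\Psi_{j-1}),\qquad C_d=\mathbb P_{\ge1-\beta}(\mathbf G\Psi_{d-1}).$$

The SC² experiments use $C_2$ with $\alpha=0.4$ and $\beta\in\{0.1,0.5\}$. Let $r_j(h)$ be the probability, given $h$, that $\Psi_{j-1}$ fails now or later. Then $\Psi_j$ holds at $h$ iff $r_j(h)\le\alpha$, and a policy satisfies $C_d$ iff $r_d(s_0)\le\beta$.

**Lemma 1.** *The following hold for every policy.*

*(i) $\Psi_j$ implies $\Psi_{j-1}$, and $r_j\le r_{j+1}\le r_j/\alpha$.*

*(ii) If the policy satisfies $C_d$, then $\Psi_{d-1}$ holds at $s_0$ and $r_1(s_0)\le\theta$.*

*(iii) Let $Z$ be a set of histories containing all those that end in an unsafe state. Suppose that $Z$ is reached with probability at most $\alpha$ from every $h\notin Z$, and at most $\beta$ from $s_0$. Then the policy satisfies $C_d$ for every $d$.*

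*Proof.* (i) Where $\Psi_{j-1}$ fails, $r_j=1$, so $\Psi_j$ fails. This gives $r_j\le r_{j+1}$. At the first history where $\Psi_j$ fails, we have $r_j>\alpha$. Conditioning on that history gives $r_j\ge\alpha r_{j+1}$.

(ii) Since $r_d(s_0)<1$, the formula $\Psi_{d-1}$ holds at $s_0$. There, $r_1\le r_{d-1}\le\alpha$ and $r_1\le r_d\le\beta$.

(iii) By induction on $j$, every $\Psi_j$ holds outside $Z$. Hence $r_d(s_0)\le\beta$. □

## 3 Shielding under Private Randomness

In this section, we define the quantity that we study and show why mixing is an obstacle.

### 3.1 Problem Statement

A shield knows $\mathcal M$ and $\Phi$, but never sees rewards. It exchanges messages with a learner and chooses the actions. We put no limit on its memory, randomness or computation.

Let $K$ be the set of laws on paths of $\mathcal M$ that the shield produces with some learner. A learner can toss a private coin to decide which of two learners to imitate, so $K$ is convex. Conversely, a shield can offer a convex set $K$ by letting the learner name one of its members. This motivates the next definition.

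**Definition 1 (Safe shields and their ratio).** *A safe shield is a nonempty convex set $K\subseteq\Pi_\Phi$. Its ratio is*

$$\inf_{R}\ \frac{\sup_{\pi\in K}\mathcal R(\pi)}{\sup_{\pi\in\Pi_\Phi}\mathcal R(\pi)},$$

*over the reward functions with positive denominator. We denote by $\rho(\mathcal M,\Phi)$ the supremum of the ratios of safe shields.*

At depth one, $\Pi_\Phi$ is convex and $\rho=1$. Note also that any family of expected-cost or avoidance constraints defines a convex set of policies. Our upper bounds on $\rho$ therefore apply to every reward-independent way of enforcing $\Phi$ through such constraints.

### 3.2 What Mixing Preserves

**Example 1.** Consider $\mathbb P_{\ge0.9}(\mathbf G\,\mathbb P_{\ge0.6}(\mathbf G\neg\mathtt{unsafe}))$ on the states $s_0,s_1,bad,ok$. The action *go* leads from $s_0$ to $s_1$ and from $s_1$ to $bad$. The action *stop* leads to $ok$. Start SC² with both counters equal to $0.9$, and give counters $1$ to $ok$ and $0$ to $bad$. The shield allows both of the following choices at $s_0$.

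- Go with probability $0.1$, setting the counters of $s_1$ to $0$. Then go surely.
- Go surely, keeping the counters at $0.9$. Then go with probability $0.1$.

Let the actor sample these choices with probabilities $8/9$ and $1/9$. This is a mixed policy of the kind covered by Theorem 7 of the SC² paper. In $\mathcal M$, it reaches $s_1$ with probability $0.2$, and from there reaches $bad$ with probability $1/2$. The inner formula thus fails at $s_1$, and the outer probability is $0.8<0.9$.

The following theorem gives the exact extent of this failure.

**Theorem 1 (Safety of mixtures).** *Every mixture of policies satisfying $C_d$ has $r_d(s_0)\le b^*$, where $b^*=\min(1,\theta/\alpha^{d-1})$. On a deterministic MDP with $d+2$ states, such mixtures have $r_d(s_0)$ arbitrarily close to $b^*$.*

*Proof.* The inequality $r_1(s_0)\le\theta$ is linear, so it survives mixing. Lemma 1(i) then gives the bound.

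Extend Example 1 to a line $s_0,\dots,s_{d-1},s_d=bad$. For $k<d$, let $\sigma_k$ go with probability $\theta$ at $s_k$ and surely elsewhere. It is safe by Lemma 1(iii), with $Z$ the histories that have reached $s_{k+1}$. Any policy that reaches $bad$ with probability $\theta$ is a mixture of the $\sigma_k$, with weights proportional to its probabilities of stopping at $s_k$.

For $b\in[\theta,b^*)$, go with probability $b$ at $s_0$, and with probability $a=(\theta/b)^{1/(d-1)}>\alpha$ afterwards. By induction, $\Psi_j$ fails at $s_{d-j}$ for $j<d$. Hence $r_d(s_0)\ge b$. □

For the two experimental formulas, the outer probabilities $0.9$ and $0.5$ can thus fall arbitrarily close to $0.75$ and $0$.

## 4 General Specifications with a Margin

In this section, we determine the worst ratio over all formulas of a given depth.

### 4.1 The Shield

The shield secretly hands control to the learner with probability $\eta^d$, and otherwise follows a policy with margin $\eta$.

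**Theorem 2 (Ratio under a margin).** *If $\Phi$ has depth $d$ and $(\mathcal M,\Phi)$ has margin $\eta$, then $\rho(\mathcal M,\Phi)\ge\eta^d$.*

*Proof.* Let $\pi_0$ satisfy $\Phi^{+\eta}$. The policies $\pi=(1-\eta^d)\pi_0+\eta^d\pi'$, with $\pi'$ arbitrary, form a convex set of ratio at least $\eta^d$. We show that they are safe.

Realize $\pi$ by a hidden coin, and let $w(h)$ be the probability, given $h$, that the coin chose $\pi'$. We claim the following for every subformula $\Psi$ of depth at most $j$:

> If $\mathbb P_{\pi_0}(h)>0$, $\Psi^{+\eta}$ holds at $h$ under $\pi_0$, and $w(h)\le\eta^j$, then $\Psi$ holds at $h$ under $\pi$.

We argue by induction on $\Psi$. Literals and conjunctions are immediate. Let $\Psi=\mathbb P_{\ge p}(\psi)$ and $t=\eta^{j-1}$, and condition on $h$.

Let $D$ be the event that the coin chose $\pi'$, and $E$ the event that $w$ exceeds $t$ now or later. Stopping at the first such time gives $\mathbb P(D\cap E)\ge t\,\mathbb P(E)$. Therefore

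$$\mathbb P(D\cup E)=\mathbb P(E)+\mathbb P(D\setminus E)\le w(h)/t\le\eta.$$

With probability at most $1-p-\eta$, the coin chose $\pi_0$ and the path violates $\psi^{+\eta}$ as evaluated under $\pi_0$. So, with probability at least $p$, the coin chose $\pi_0$, the path satisfies $\psi^{+\eta}$ under $\pi_0$, and $w\le t$ throughout. By the induction hypothesis, these paths satisfy $\psi$ under $\pi$. This proves the claim, and we conclude with $w(s_0)=\eta^d$. □

### 4.2 A Matching Bound

We now show that both the exponent and the leading constant are optimal.

**Theorem 3 (Optimality of $\eta^d$).** *For every $d\ge2$ and $0<\eta\le1/64$, there are a formula $\Phi$ of depth $d$ and an MDP $\mathcal M$ with $O(d)$ states such that $(\mathcal M,\Phi)$ has margin $\eta$ and*

$$\rho(\mathcal M,\Phi)\le\eta^d(1+4\sqrt\eta)^{2d-1}.$$

*Proof.* Set $t=\sqrt\eta\le1/8$, $y=t+3t^2$, $x=y+\eta=t(1+4t)$ and $\varepsilon=4t^3$. Then $x\le3/16$, and

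$$2\eta x<\varepsilon,\qquad \min\{2\eta(1-y),\ y^2(1-2\eta)\}\ge\varepsilon+\eta,\qquad(1-y)(1+4t)\ge1.\tag{1}$$

*The MDP.* For each side $X\in\{A,B\}$, there are states $X_1,\dots,X_{2d-1}$ and a sink $o_X$. There is one more sink, $end$. At $s_0$, action $X$ leads to $o_X$ with probability $2\eta$, and to $X_1$ otherwise. At $X_i$, *stop* leads to $end$ and, if $i<2d-1$, *go* leads to $X_{i+1}$. Each $X_i$ is reached by a unique history.

Each $X_i$ carries an atom of the same name. The atom $f_X$ labels the two sinks other than $o_X$. The atom $a$ labels $A_1$ and $o_A$, and the atom $b$ labels $B_1$ and $o_B$. The reward $R_X$ pays $1$ at $X_{2d-1}$ and $0$ elsewhere.

*The formula.* Define

$$\mathrm{Cap}^X_i(u)=\mathbb P_{\ge1-u}(\mathbf G\neg X_{i+1}),\qquad \mathrm{Visit}^X_i(\Psi)=\mathbb P_{\ge\varepsilon}\big(\neg f_X\,\mathbf{W_c}\,(X_i\wedge\Psi)\big).$$

At $X_i$, the first formula says that *go* has probability at most $u$. The second counts the paths that reach $X_i$ with $\Psi$ true, or that end in $o_X$.

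Let $\Lambda^X_1=\mathrm{Cap}^X_{2d-2}(\eta)$. Writing $i=2(d-j)$, let

$$N^X_j=\mathrm{Visit}^X_{i+1}\big(\mathrm{Cap}^X_{i+1}(x)\big)\wedge\mathrm{Visit}^X_{i+2}(\Lambda^X_{j-1})\qquad(2\le j\le d),$$

$$\Lambda^X_j=\mathrm{Cap}^X_i(x)\wedge N^X_j\qquad(2\le j<d).$$

These have depth $j$. Finally, let

$$\Phi=\mathbb P_{\ge1-x}\big(\neg a\,\mathbf{W_c}\,\mathbb P_{\ge1-x}(\mathbf G\neg b)\big)\wedge N^A_d\wedge N^B_d.$$

Let $q$ be the probability of action $B$. If $q\le x$, the path formula of the first conjunct is fulfilled at once. Otherwise, it holds exactly on the paths that take $B$. So the first conjunct says that $q\le x$ or $q\ge1-x$.

*Good policies.* Take $q=y$. Always go on side $A$. On side $B$, go with probability $y$ at $B_1,\dots,B_{2d-3}$, and stop at $B_{2d-2}$.

This policy satisfies $\Phi^{+\eta}$. Indeed, the first conjunct and the caps on side $B$ hold with raised thresholds. The visits on side $A$ have probability at least $2\eta(1-y)$, through $o_A$. By induction on $j$, the visits on side $B$ have probability at least $y^2(1-2\eta)$. Both values suffice by (1).

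The policy reaches $A_{2d-1}$ with probability $(1-y)(1-2\eta)$. Its mirror image also satisfies $\Phi^{+\eta}$, and does the same for $B_{2d-1}$.

*The bound.* Consider a safe policy with $q\le x$. It reaches $o_B$ with probability less than $\varepsilon$. Hence $N^B_d$ forces $\mathrm{Cap}^B_1(x)$ at $B_1$ and $\Lambda^B_{d-1}$ at $B_2$. As $o_B$ is unreachable from $B_2$, each further visit also forces its argument. So *go* has probability at most $x$ at $B_1,\dots,B_{2d-3}$, and at most $\eta$ at $B_{2d-2}$.

The policy therefore reaches $B_{2d-1}$ with probability at most $(1-2\eta)\eta x^{2d-2}$. Its share of the optimum for $R_B$ is at most

$$\frac{\eta x^{2d-2}}{1-y}\le\eta^d(1+4t)^{2d-1}.$$

The same holds for $R_A$ when $q\ge1-x$. On a convex set, $q$ ranges over an interval, so a safe shield lies entirely in one of the two cases. □

The proof also limits learners that use no hidden randomness. On this instance, consider a sequence of safe policies in which $q$ changes by less than $5/8$ per update. It never leaves the case in which it starts, so it obeys the same bound for one of the two rewards.

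## 5 Nested Avoidance

In this section, we turn to the formulas $C_d$. We call an MDP *avoidable* if some policy reaches unsafe states with probability zero. We call it *recoverable* if $s_0$ is not unsafe and every state that is not unsafe has an action with no unsafe successor.

### 5.1 General and Avoidable MDPs

**Theorem 4 (Exact ratio).** *Let $d\ge2$ and $\alpha,\beta\in(0,1)$.*

*(i) There is an MDP with $\Pi_{C_d}\ne\emptyset$ and $\rho(\mathcal M,C_d)=0$.*

*(ii) The infimum of $\rho(\mathcal M,C_d)$ over avoidable MDPs is $\max(\theta,\ \alpha^{d-1}\beta/\theta)$.*

*Proof.* *Two shields.* An avoidable MDP has a deterministic policy $\pi_0$ that never reaches an unsafe state: at each history, pick an action in the support of a policy that avoids them.

The set $\{\pi:r_1(s_0)\le\alpha^{d-1}\beta\}$ is convex, and is safe by Lemma 1(i). Let $t=\alpha^{d-1}\beta/\theta\le1$. By Lemma 1(ii), the set contains $(1-t)\pi_0+t\pi$ for every safe $\pi$. Its ratio is thus at least $t$.

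The mixtures $(1-\theta)\pi_0+\theta\pi$, with $\pi$ arbitrary, form a convex set of ratio at least $\theta$. Let $Z$ be the histories that are impossible under $\pi_0$. For $h\notin Z$, we have $\mathbb P_\pi(h)\le\mathbb P_{\pi_0}(h)$, since $\pi_0$ is deterministic. The posterior weight of $\pi$ at $h$ is then at most $\theta$, and so is the probability of reaching $Z$. Lemma 1(iii) gives safety.

*The hard MDP.* Let $a=\alpha+(1-\alpha)/n$, with $n$ large enough that $a^2\le\alpha$, and let $b=\min(1,\theta/a^{d-1})$. There are $n$ leaves, and "moving to $c_1$" means moving to a uniformly random leaf. All unspecified probability goes to $ok$.

- At $s_0$, action *in* moves to $c_{d-1}$ with probability $b$. Action *out* moves to $ok$.
- For $2\le j<d$, state $c_j$ moves to $c_{j-1}$ with probability $a$.
- At a leaf, *wait* moves to $bad$ with probability $\alpha$, and *gamble* does so surely.

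Let $\tau_i$ play *in* and gamble only at leaf $i$. Let $Z$ be the histories that have visited leaf $i$ or $bad$. Under $\tau_i$, the probability of reaching $Z$ is $\alpha$ from the other leaves, $a^j\le\alpha$ from $c_j$ with $j\ge2$, and $ba^{d-1}\le\theta$ from $s_0$. So $\tau_i$ is safe, at every depth.

Let $K$ be a safe shield of positive ratio. By rewarding *gamble* at leaf $i$ only, we see that some member of $K$ gambles there with positive probability. Let $\pi^\circ$ be the average of these $n$ members.

For $\pi\in K$ and $0<\epsilon<1$, the policy $(1-\epsilon)\pi+\epsilon\pi^\circ\in K$ gambles with positive probability at every leaf. Then $\Psi_1$ fails at every leaf. Since $a>\alpha$, the formula $\Psi_j$ fails at $c_j$ for every $j<d$. Safety therefore requires $(1-\epsilon)\,b\,\mathbb P_\pi(in)\le\beta$. Letting $\epsilon\to0$,

$$\mathbb P_\pi(in)\le\beta/b\qquad\text{for all }\pi\in K.\tag{2}$$

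For (i), delete *out*. For large $n$ we have $b>\beta$, so (2) is impossible and no safe shield has positive ratio.

For (ii), reward *in* only. By (2), the ratio is at most $\beta/b$, which tends to $\max(\beta,\alpha^{d-1}\beta/\theta)$ as $n\to\infty$. This is the claimed value when $\beta\le\alpha$ or $d=2$.

When $\beta>\alpha$ and $d\ge3$, the claimed value is $\alpha$. Use the MDP built for depth two, in which $b=\alpha/a$. By Lemma 1, $C_d$ forces $r_2(s_0)\le\alpha$. The argument for (2) now gives $\mathbb P_\pi(in)\le\alpha/b=a$, which tends to $\alpha$. □

### 5.2 Recoverable MDPs

In Theorem 4, the ratio decays exponentially with depth when $\beta$ is small. Recoverability removes this decay. The shield below rejects risky proposals at random, at a rate set by the risk accumulated so far.

**Theorem 5 (A ratio independent of depth).** *For every recoverable MDP, every $d\ge2$ and all $\alpha,\beta\in(0,1)$,*

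$$\rho(\mathcal M,C_d)\ge\rho_0:=\alpha(1-\alpha)^{(1-\alpha)/\alpha}>\alpha/e.$$

*Proof.* Let $c=(1-\alpha)/\alpha$. The strict inequality is $(1+1/c)^c<e$.

The *hazard* of a state-action pair is the probability that the next state is unsafe. Let $Y(h)=\prod_i(1-x_i)$, where the $x_i$ are the hazards along $h$. Let $Z$ be the histories that contain an unsafe state or have $Y<1-\alpha$. Set $\varphi(Y)=Y^c$ for $Y\ge1-\alpha$, and $\varphi(Y)=\rho_0$ otherwise. This function is nondecreasing, and $\varphi(1)=1$.

*The shield.* Given $\pi$, the policy $T\pi$ simulates $\pi$ as follows. Suppose that, at $h\notin Z$, $\pi$ proposes an action of hazard $x$. Write $Y=Y(h)$ and $Y'=Y(1-x)$.

- With probability $\varphi(Y')/\varphi(Y)$, the action is executed.
- Otherwise $T\pi$ *quits*, and plays actions of hazard zero from then on.

Inside $Z$, all proposals are executed. Let $K$ be the image under $T$ of the policies with $r_1(s_0)\le\beta$. The map $T$ is affine on laws, so $K$ is convex. Along any history, the acceptance probabilities telescope to at least $\rho_0$. Hence $\mathcal R(T\pi)\ge\rho_0\mathcal R(\pi)$, and $K$ has ratio at least $\rho_0$ by Lemma 1(ii).

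*Safety.* For $h\notin Z$, let $f_n(h)$ be the probability that $T\pi$ enters $Z$ within $n$ steps, given $h$ and given that it has not quit. Let $v(h)$ be the probability that $\pi$ reaches an unsafe state from $h$. Define

$$H(Y)=\int_Y^1(1-u^c)\,du=\alpha Y^{c+1}-Y+1-\alpha\ \ge0.$$

We prove by induction on $n$ that

$$f_n\le\alpha\qquad\text{and}\qquad Y(Y^cf_n-v)\le H(Y).\tag{3}$$

The case $n=0$ is clear. By linearity, we may condition on the proposed action, of hazard $x$.

If $Y'\ge1-\alpha$, let $\bar f$ and $\bar v$ be the conditional averages of $f_n$ and $v$ over the successors that are not unsafe. Then $v=x+(1-x)\bar v$, and

$$f_{n+1}=(1-x)^c\big(x+(1-x)\bar f\big)\le\alpha(1-x)^c(1+cx)\le\alpha.$$

Moreover,

$$Y(Y^cf_{n+1}-v)=Y'(Y'^c\bar f-\bar v)-(Y-Y')(1-Y'^c)\le H(Y')-\int_{Y'}^{Y}(1-u^c)\,du=H(Y).$$

If $Y'<1-\alpha$, then $f_{n+1}=\rho_0/Y^c\le\alpha$ and $v\ge x$. Hence

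$$Y(Y^cf_{n+1}-v)\le\alpha Y^{c+1}-Y+Y'\le H(Y).$$

This proves (3). After quitting, $Z$ is never reached. So $Z$ is reached with probability at most $\alpha$ from every $h\notin Z$, whatever the posterior probability of having quit. At $s_0$, we have $Y=1$ and $H(1)=0$, so $Z$ is reached with probability at most $v(s_0)\le\beta$. Lemma 1(iii) concludes. □

This shield gives up the inner formulas at one fixed level of accumulated risk. The next proof shows that, on a long corridor, convexity forces every good shield to commit to such a level.

**Theorem 6 (Optimality of $1/e$).** *For every sufficiently small $\alpha$, there are a recoverable MDP $\mathcal M$ and an integer $N=O(\alpha^{-1}\log(1/\alpha))$ such that, for all $d\ge N+2$ and $\beta\le\alpha^2/4$,*

$$\rho(\mathcal M,C_d)\le\big(1+O(\alpha\log(1/\alpha))\big)\,\alpha/e.$$

*Proof.* Set

$$n=\lceil1/\alpha\rceil,\quad\lambda=\alpha/n,\quad g=1+1/n,\quad J=\lceil\log_2(n/\alpha^3)\rceil,\quad N=nJ,\quad\kappa=(1+\lambda)^{-N}.$$

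Then $\kappa\ge e^{-\alpha J}$ and $\beta\le\lambda/(1+\lambda)$.

The states are $s_0,\dots,s_N,ok,bad$. At $s_i$, *stop* leads to $ok$. For $i<N$, *go* leads to $bad$ with probability $\lambda/(1+\lambda)$, and to $s_{i+1}$ otherwise.

A policy is described linearly by its probabilities $z_i$ of reaching $s_i$, subject to $z_0=1$ and $0\le z_{i+1}\le z_i/(1+\lambda)$. It moves from $s_{i-1}$ to $bad$ with probability $\lambda z_i$. Rewarding *go* at $s_{\ell-1}$ gives a return proportional to $z_\ell$.

*Step 1: good policies.* Going with probability $\beta$ at $s_0$ and surely afterwards gives $z_N=\kappa\beta$. This is safe by Lemma 1(iii), with $Z$ the histories that start with *go*.

For each $1\le\ell\le N$, there is also a safe policy with $z_\ell=\kappa\beta g^{n-\ell}/\alpha$. To define it, put $w_j=g^{\max(0,\ell-n-j)}$. Take $z_j=z_\ell(1+\lambda)^{\ell-j}w_j$ for $1\le j\le\ell$, and stop at $s_\ell$. For $0\le j\le\ell$,

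$$\sum_{j<i\le\ell}w_i\le ng^{\ell-n-j}\le nw_j.$$

The first inequality is an equality when $j\le\ell-n$, and is Bernoulli's inequality otherwise. So $bad$ is reached from $s_j$, for $1\le j\le\ell$, with probability at most $\lambda n=\alpha$. From $s_0$, it is reached with probability

$$\lambda\sum_{i\ge1}z_i\le\alpha z_\ell\,g^{\ell-n}/\kappa=\beta.$$

In particular, $z_1\le\beta/\lambda\le1/(1+\lambda)$. As $w$ is nonincreasing, $z$ is a policy. It is safe by Lemma 1(iii), with $Z$ the histories that end in $bad$.

*Step 2: the shape of safe policies.* For $0\le j<i\le N$, let $W_i(j)=z_i+\lambda\sum_{j<l\le i}z_l$. For $0\le j\le N$, let $W_\infty(j)=\lambda\sum_{l>j}z_l$. For $i\in\{1,\dots,N,\infty\}$, define the closed set

$$Q_i=\{z:\ W_i(0)\le\beta\ \text{ and }\ W_i(j)\le\alpha z_j\text{ for all }j<i\}.$$

We claim that every safe $z$ with $z_N>0$ lies in some $Q_i$. Let $i_k$ be the first index at which $\Psi_k$ fails, or $\infty$ if there is none. Lemma 1 gives $i_0\ge\dots\ge i_{d-1}\ge1$. Since $d\ge N+2$, there is $k\le d-2$ with $i_k=i_{k+1}=:i$. For $j<i$, we then have $W_i(j)/z_j=r_{k+1}(s_j)\le\alpha$. Also $W_i(0)=r_{k+1}(s_0)\le r_d(s_0)\le\beta$. This proves the claim.

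In $Q_i$, we have $W_i(j-1)=W_i(j)+\lambda z_j\ge gW_i(j)$ for $1\le j<i$. Thus $W_i(j)\ge g^{i-1-j}z_i$ for finite $i$, and $W_\infty(0)\ge g^{N-1}\lambda z_N$. We obtain:

(a) If $z\in Q_i$ with $i\le N$, then $z_i\le\beta g^{1-i}$.

(b) If $z\in Q_j\cap Q_i$ with $j<i\le N$, then $g^{i-1-j}z_i\le\alpha z_j$, so $z_i\le\alpha\beta g^{2-i}$.

(c) If $z\in Q_\infty$, then $z_N\le\beta g^{1-N}/\lambda\le\alpha^2\beta g$, because $g^N\ge2^J$.

*Step 3: convexity fixes the index.* Let $K$ be a safe shield of ratio greater than some $\varrho\ge\alpha/e$. By Step 1, it contains policies $x^0,x^1,\dots,x^N$ with

$$x^0_N\ge\varrho\kappa\beta,\qquad x^\ell_\ell\ge\varrho\kappa\beta g^{n-\ell}/\alpha\quad(1\le\ell\le N).$$

Let $\bar x$ be the average of $x^0,x^n,x^{2n},\dots,x^{Jn}$. Let $\epsilon=6\alpha(J+1)/\kappa$, which is less than $1$ for small $\alpha$. Consider the convex set $K'=(1-\epsilon)K+\epsilon\bar x\subseteq K$.

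Take $z\in K'$ and $1\le i\le N$, and let $\ell\le i+n-1$ be the first multiple of $n$ with $\ell\ge i$. Since $6/e>2\ge g$,

$$z_i\ge z_\ell\ge6\varrho\beta g^{1-i}>\alpha\beta g^{2-i},\qquad z_N\ge6\alpha\varrho\beta>\alpha^2\beta g.$$

By (b) and (c), every point of $K'$ lies in exactly one of $Q_1,\dots,Q_N$. These sets are closed and $K'$ is connected, so $K'\subseteq Q_i$ for a single $i$. Applying (a) to $(1-\epsilon)x^i+\epsilon\bar x$ gives

$$\varrho\le\frac{\alpha g^{1-n}}{(1-\epsilon)\kappa}=\big(1+O(\alpha J)\big)\frac\alpha e.\qquad\square$$

## 6 From Private to Public Valuations

In this section, we determine how much a shield must disclose to be both safe and optimal.

**Definition 2 (Signaling shields).** *An $m$-signal policy attaches a symbol from an alphabet of size $m$ to each state that it visits, including $s_0$. The symbol may be random, and becomes part of the history on which formulas are evaluated. The policy is safe if $\Phi$ holds after every initial symbol of positive probability. We define $\rho_m(\mathcal M,\Phi)$ as in Definition 1, using convex sets of safe $m$-signal policies and the same denominator.*

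A probabilistic subformula is *inner* if it occurs under another probabilistic operator. Part (i) below follows the idea of Theorem 7 of the SC² paper, and adds that the counters may stay private.

**Theorem 7 (The valuations suffice and are necessary).**

*(i) If $\Phi$ has $k$ inner subformulas, then $\rho_{2^k}(\mathcal M,\Phi)\ge1$.*

*(ii) For every $k\ge1$, there is a formula $\Theta_k$ of depth two, with $k$ inner subformulas, such that $\inf_{\mathcal M}\rho_m(\mathcal M,\Theta_k)\le m/2^k$ for every $m$.*

*Proof.* (i) Use sets of inner subformulas as symbols. For a path formula $\psi$, let $\psi^\sharp$ be the event obtained by reading each maximal probabilistic subformula of $\psi$ as "this formula belongs to the current symbol". This event does not depend on the policy.

Call a policy *truthful* if $\mathbb P(\psi^\sharp\mid h)\ge p$ in both of the following cases:

- $\mathbb P_{\ge p}(\psi)$ belongs to the last symbol of $h$;
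- $h$ is initial and $\mathbb P_{\ge p}(\psi)$ is a conjunct of $\Phi$.

After multiplication by $\mathbb P(h)$, these conditions are linear, so the truthful policies form a convex set. By induction on depth, every announced formula is true, and $\psi^\sharp$ almost surely implies $\psi$. The literal conjuncts of $\Phi$ hold because $\Pi_\Phi\neq\emptyset$. So truthful policies are safe. Finally, any policy of $\Pi_\Phi$ becomes truthful, with the same reward, by announcing exactly the inner subformulas that hold.

(ii) Let

$$\Theta_k=\mathbb P_{\ge3/4}(\mathbf G\neg u_0)\wedge\bigwedge_{j=1}^k\mathbb P_{\ge5/8}\big(\mathbf G\,\mathbb P_{\ge1/2}(\mathbf G\neg u_j)\big).$$

The only action at $s_0$ leads to $ok$ with probability $1/2$, and otherwise to one of $2n$ leaves, uniformly. The actions at a leaf are the sets $U\subseteq\{1,\dots,k\}$. Action $U$ leads to a sink with independently drawn labels. The label $u_0$ has probability $1-|U|/k$. For $j\ge1$, the label $u_j$ has probability $1$ if $j\in U$, and $1/2$ otherwise.

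Fix an initial symbol and condition on reaching a leaf. Let $V$ be the union of the actions that have positive probability at the current history, symbols included. The $j$-th inner formula holds at $s_0$, and holds at the leaf iff $j\notin V$. The conjuncts of $\Theta_k$ therefore read

$$\tfrac12+\tfrac1{2k}\,\mathbb E|U|\ge\tfrac34,\qquad\tfrac12+\tfrac14\,\mathbb P(j\notin V)\ge\tfrac58\quad(1\le j\le k).$$

They imply $\mathbb E|V|\le k/2\le\mathbb E|U|$. Since $U\subseteq V$, we get $U=V$ almost surely. A safe policy thus acts deterministically at every leaf history.

In a convex safe set $K$, all policies that reach a given leaf history must then play the same action there. Hence, for each initial symbol $\sigma$ and leaf $i$, the members of $K$ use a set $D(\sigma,i)$ of at most $m$ actions.

Draw $U_1,\dots,U_n$ independently and uniformly, and pay $1$ for action $U_i$ at leaf $i\le n$. Playing $U_i$ at leaf $i$ and its complement at leaf $n+i$ is safe without signals, and earns $\gamma/4$. A member of $K$ earns at most $(\gamma/4)\max_\sigma F_\sigma$, where $F_\sigma$ is the fraction of indices $i\le n$ with $U_i\in D(\sigma,i)$.

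Each $F_\sigma$ has mean at most $m/2^k$ and standard deviation at most $1/(2\sqrt n)$. So some draw satisfies

$$\max_\sigma F_\sigma\le\frac m{2^k}+\frac m{2\sqrt n}.$$

Letting $n\to\infty$ concludes. □

## 7 Conclusion

For nested specifications, safety during training depends on what the observer sees. On states and actions alone, a reward-independent shield cannot in general be both optimal and safe for privately randomizing learners. We determined the worst-case loss asymptotically under a Slater margin. For nested avoidance, we determined it exactly on avoidable MDPs and asymptotically on recoverable ones.

The guarantee of SC² can be strengthened so that its counters stay private. In the worst case, its inner valuations must be published in full. For the formulas of its experiments, this means one public bit per step.
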